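# The Price of Dynamic Disclosure in Online Services

Claude

*Autonomous unpublished manuscript*

## Abstract

A personalized service meets the same user many times, and disclosures made on different occasions can be linked. We ask how much identifiability a service must accept because it does not know its future requests. We assume a known population model, a known horizon, and an arbitrary fixed sequence of public requests, each offering $m$ actions with bounded payoffs. The benchmark is the best design, chosen in hindsight, that raises the probability of identification by a factor of at most $K$. We give a dynamic policy whose expected average utility is within $\varepsilon$ of this benchmark, and whose entire transcript raises that probability by a factor of $\exp(O_\varepsilon(\log^2 K\log m))$. The bound does not depend on the number of requests, users or attributes. Using locally decodable codes, we show that it is nearly optimal among all protocols. For every $\delta>0$, the exponent must be at least $(\log K)^{2-\delta}\log m$, provided that $\varepsilon\le 1/4$, $K$ is large, and $\log m$ exceeds a sufficiently high power of $\log\log K$. For information gain with a fixed number of intents and fixed accuracy, we show that matching $k$ binary attributes takes $\Theta(k^2)$ attribute reads in the worst case.

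## 1. Introduction

Each fact that a user shares with an online service may improve the service, and each shrinks the crowd in which the user can hide. Krause and Horvitz (2010) turned this tension into an optimization problem. They measured the utility of a set of attributes by its value of information, and its cost by the probability that an adversary guesses who the user is. Their analysis applies to an *a priori* design, fixed once for a known distribution of requests.

The needs of a service change, however, and it is tempting to ask for information when it becomes useful. Krause and Horvitz (2010, Section 9.5.2) proposed such *dynamic* disclosure. They left open its main difficulty, which is that an adversary can pool what was revealed for different requests. This difficulty is real. In an empirical study of the FLoC advertising proposal, Berke and Calacci (2022) found that four weekly cohort labels singled out about 95% of devices, although each label was shared by thousands.

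Suppose that some design with low identifiability would have served a stream of requests well. Can a service that sees the requests one at a time do as well, with a total cost that stays bounded as the stream grows? Optimizing each request separately lets the cost compound. Treating each design as an expert in online learning gives a bound that grows with the logarithm of the number of designs, which is vacuous for cohort assignments.

We show that the answer is yes, and we nearly determine the price. Suppose that $k$ bits suffice in hindsight and that each request offers $m$ actions.

- For fixed additive accuracy, $O(k^2\log m)$ bits suffice for the whole stream. The policy uses only designs from the class it competes with, so it competes with attribute sets by revealing attributes. It needs neither independent attributes nor submodular utility.
- If $k$ is large and $\log m$ is at least a suitable power of $\log k$, then $k^{2-\delta}\log m$ bits are necessary, even with arbitrary messages and unlimited computation. There is a population of about $\exp(k^{2-\delta}\ln m)$ users for which $k$ attributes give perfect service in hindsight. Yet every dynamic policy that earns three quarters of that utility lets an adversary name the user with probability $\Omega(1/\log m)$.

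The policy rests on the observation that the right response to an uninformative signal has a short description: a list of corrections to a fixed learning rule. The lower bound rests on a code in which each message symbol can be recovered from many disjoint sets of positions. Announcing one symbol then spoils the service's earlier choices on all of these sets at once.

Section 2 sets up the problem and states the main theorem. Section 3 establishes the structure of low-information designs, which the policy of Section 4 exploits. Section 5 gives the lower bound, and Section 6 treats click entropy and diminishing returns. Sections 7 to 9 cover related work, limitations and conclusions. All proofs are in Appendix A.

## 2. Personalization over a Stream of Requests

The user $Y$ is drawn from a known distribution $P$ with full support on a set $\mathcal Y$ of $N$ people. Information is measured in nats. We write $I(\cdot\,;\cdot)$ for mutual information, $\mathrm{KL}$ for relative entropy, and $\langle \nu,f\rangle$ for the expectation of $f$ under $\nu$. Throughout, $K,m\ge2$ and $0<\varepsilon\le1/2$.

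### 2.1 Utility of a Design

A *request* is a table $u:\mathcal Y\times[m]\to[0,1]$, where $u(y,a)$ is the payoff of taking action $a$ for user $y$. For example, an action may be a page of search results. A *design* is a channel $D(z\mid y)$ that produces a finite-valued signal $Z$. Attribute sets, decision trees, cohort assignments and noisy reports are all designs. The utility of $D$ for $u$ is the payoff of acting optimally on its signal,

$$U(u,D)=\sum_z\max_a\sum_y P(y)D(z\mid y)\,u(y,a).$$

A *dynamic policy* knows $P$ and the horizon $T$. In round $t$ the service sees $u_t$, exchanges any finite messages with the user, and takes an action. Both parties may randomize, and neither sees later requests. The sequence $u_1,\dots,u_T$ is arbitrary, but it is fixed independently of $Y$ and of all coin tosses.

### 2.2 Cost of a Transcript

The adversary sees the requests and the whole transcript $\Pi$, which includes the service's coins and actions. We use the *maxprob* cost of Krause and Horvitz (2010),

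$$C(\Pi)=\mathbb E\Big[\max_y P(y\mid\Pi)\Big],$$

which is the probability that the adversary's best guess is right. The *leakage* of a design is

$$\Lambda(D)=\sum_z\max_y D(z\mid y).$$

Under any prior, observing $Z$ multiplies the maxprob cost by at most $\Lambda(D)$, with equality under the uniform prior (Smith, 2009; Issa, Wagner, & Kamath, 2020).

Let $\mathcal D_K$ be the class of designs with leakage at most $K$. It contains every partition into $K$ cohorts and, for $K=2^k$, every set of $k$ binary attributes. Comparing $D(\cdot\mid y)$ with the distribution $z\mapsto\max_{y'}D(z\mid y')/\Lambda(D)$ shows that $I(Y;Z)\le\ln\Lambda(D)$.

### 2.3 The Dynamic Utility-Privacy Tradeoff

A policy has *regret at most $\varepsilon$* against a class $\mathcal D$ if, on every request sequence, its expected average payoff is at least

$$\sup_{D\in\mathcal D}\frac1T\sum_{t=1}^TU(u_t,D)-\varepsilon .$$

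**Problem 2.1.** *Determine the infimum $B_\varepsilon(K,m)$ of the numbers $B$ with the following property. For every uniform population and every horizon, some policy has regret at most $\varepsilon$ against $\mathcal D_K$ and satisfies $C(\Pi)\le e^{B}/N$ on every request sequence.*

With foresight, $B=\ln K$ would do. Without it, even the finiteness of $B_\varepsilon(K,m)$ needs proof. Our main result is the following.

**Theorem 2.2.** *For all $K$, $m$ and $\varepsilon$,*

$$B_\varepsilon(K,m)\le\left\lceil 32\,\varepsilon^{-4}\ln K\,\ln(4m/\varepsilon^2)\right\rceil\ln K .$$

*Conversely, for every $\delta\in(0,1)$ there is a constant $c$ such that, for $\varepsilon\le1/4$, integers $k\ge c$ and $\ln m\ge(\ln k)^c$,*

$$B_\varepsilon(2^k,m)\ge k^{2-\delta}\ln m .$$

For example, when $m=K$ and $\varepsilon\le1/4$ is fixed, the price is $(\log K)^{3-o(1)}$.

## 3. Properties of Low-Information Designs

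A signal matters to the service only through the actions that it calls for. We show that these actions have a short description, which can be decoded as the requests arrive.

Fix requests $v_1,\dots,v_n$ and a tolerance $\gamma>0$. A *script* is a word $\sigma\in(\{\bot\}\cup[m])^n$. Its letters other than $\bot$ are *corrections*, and $|\sigma|$ is their number. To run a script, start from the distribution $w=P$, and in step $i$ do the following.

1. Let $b$ be the first action maximizing $\langle w,v_i(\cdot,b)\rangle$.
2. If $\sigma_i=\bot$, recommend $b$ and leave $w$ unchanged.
3. Otherwise recommend $\sigma_i$, multiply each $w(y)$ by $\exp\big(\gamma[v_i(y,\sigma_i)-v_i(y,b)]\big)$, and normalize.

The recommendation $a_i(\sigma)$ depends on the requests only through $v_1,\dots,v_i$.

**Lemma 3.1.** *For every distribution $\nu$ on $\mathcal Y$ there is a script with $|\sigma|\le2\,\mathrm{KL}(\nu\|P)/\gamma^2$ such that, for all $i$,*

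$$\langle\nu,v_i(\cdot,a_i(\sigma))\rangle\ge\max_a\langle\nu,v_i(\cdot,a)\rangle-\gamma .$$

It would be too revealing to have users announce scripts. We use scripts only as coordinates in which designs can be compared. A *lift* of a design $D$ is the joint law $x$ of $(Y,\varphi(Z))$, where $\varphi$ is any map from signals to scripts. Since scripts are just words, the set of lifts does not depend on the requests.

Put $f_i(y,\sigma)=v_i(y,a_i(\sigma))$. For $\rho\in(0,1)$, define a probability distribution on scripts by

$$\pi(\sigma)=(1+\rho)^{-n}(\rho/m)^{|\sigma|}.$$

**Lemma 3.2.** *Let $D$ be a design with $I(Y;Z)\le R$.*

*(a) Every lift $x$ of $D$ satisfies $\langle x,f_i\rangle\le U(v_i,D)$ for all $i$.*

*(b) Some lift $x^*$ of $D$ satisfies $\langle x^*,f_i\rangle\ge U(v_i,D)-\gamma$ for all $i$, and*

$$\mathrm{KL}(x^*\,\|\,P\times\pi)\le n\rho+2\gamma^{-2}R\ln(m/\rho).$$

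Utility is thus approximately a linear function of the lift. Moreover, the lifts that matter lie close to one fixed distribution, however many designs there are.

## 4. A Disclosure Algorithm

Let $\mathcal D$ be either a finite class of designs or the class $\mathcal D_K$. Suppose that $I(Y;Z)\le R$ for all its members, where $R>0$. Let $\mathcal K$ be the convex hull of their lifts, which is a polytope in both cases. Set

$$n=\left\lceil32\,\varepsilon^{-4}R\ln(4m/\varepsilon^2)\right\rceil,\qquad\gamma=\varepsilon/2,\qquad\rho=\varepsilon^2/4,\qquad\eta=2\varepsilon .$$

Identify round $t$ with the interval $(t-1,t]$, and cut $(0,T]$ into $n$ half-open blocks of equal length. The first round that meets block $i$ is $t_i=\lfloor(i-1)T/n\rfloor+1$.

---

**Algorithm 1**: The *lifted redesign* policy.

Draw independent times $\tau_i$, each uniform in block $i$, and write $v_i=u_{\lceil\tau_i\rceil}$.

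For $i=1,\dots,n$, in round $t_i$:

1. Compute $\displaystyle x_i=\operatorname*{argmax}_{x\in\mathcal K}\ \eta\sum_{l<i}\langle x,f_l\rangle-\mathrm{KL}(x\,\|\,P\times\pi)$.
2. Write $x_i$ as a mixture of lifts and draw one of them. Let $D_i$ be its design.
3. Ask the user for the output of $D_i$, run with fresh randomness.

In every round, take the best action given all outputs received so far.

---

Step 1 uses only requests that have arrived, because $\lceil\tau_l\rceil\le t_i$ for $l<i$.

**Theorem 4.1.** *Algorithm 1 applies $n$ designs from $\mathcal D$, chosen independently of the user, and has regret at most $\varepsilon$ against $\mathcal D$.*

**Corollary 4.2.** *Suppose that $\mathcal D\subseteq\mathcal D_K$ and take $R=\ln K$.*

*(a) An adversary with any prior $P'$ identifies the user with probability at most $K^n\max_yP'(y)$.*

*(b) Suppose that the designs are partitions into at most $K$ cohorts, and that the service uses the same coins for everyone. Then for every $\kappa$, all but $\kappa K^n$ users remain $\kappa$-anonymous throughout the stream.*

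*(c) If the designs are sets of at most $k$ binary attributes and $K=2^k$, then $O(\varepsilon^{-4}k^2\log(m/\varepsilon))$ attributes are revealed in total.*

### 4.1 Implementation

Step 1 can be expensive for a general class. For $\mathcal D_K$, however, the polytope has an explicit description:

$$x\ge0,\qquad\sum_\sigma x(y,\sigma)=P(y),\qquad x(y,\sigma)\le P(y)\,c_\sigma,\qquad\sum_\sigma c_\sigma\le K. \tag{4.1}$$

Each feasible $x$ is itself a design, so no decomposition is needed in step 2. Scripts with many corrections can also be dropped.

**Proposition 4.3.** *For $\mathcal D_K$, restrict Algorithm 1 to scripts with at most $8\varepsilon^{-2}\ln(K/\varepsilon)$ corrections. The regret is then at most $2\varepsilon$, and step 1 is a convex program with $N\exp\big(O(\varepsilon^{-2}\log(K/\varepsilon)\log(m/\varepsilon))\big)$ variables and linear constraints.*

## 5. Limits of Dynamic Disclosure

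For fixed $\varepsilon$, Algorithm 1 pays for an entire new design about $\log K\log m$ times. One might hope to repair the previous design at a much lower cost. We show that this is impossible in general.

A *$(j,L,q,G)$-code* over a finite alphabet $\Gamma$ is a map $\Gamma^L\to\Gamma^j$ with the following property. For each $s\in[L]$ there are $G$ pairwise disjoint $q$-subsets of $[j]$, and the restriction of the codeword to any one of them determines the $s$-th message symbol. We call these *recovery sets*, and assume $|\Gamma|,L\ge2$. This is the combinatorial structure behind locally decodable codes (Katz & Trevisan, 2000).

**Theorem 5.1.** *Given a $(j,L,q,G)$-code over $\Gamma$, let $Q$ be the least power of $|\Gamma|$ with $Q\ge48L^q$. Suppose that $b=\lfloor\ln m/(3q\ln Q)\rfloor\ge1$, and put $T=bLG$. For every $N\le e^{T/64}$ there are a uniform population of $N$ users with at most $jm$ binary attributes, and a random sequence of $T$ requests with $m$ actions, such that:*

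*(a) for every realization of the sequence, some set of $j$ attributes has utility $1$ on every request;*

*(b) every dynamic policy with expected average payoff at least $3/4$ has expected maxprob cost at least $1/(384\ln m)$.*

Reed–Muller codes have both $L$ and $G$ close to $j$, with $q$ only polylogarithmic in $j$. They give the following bound.

**Theorem 5.2.** *For every $\delta\in(0,1)$ there is a constant $c$ with the following property. If $k\ge c$, $\ln m\ge(\ln k)^c$ and $\ln N\le k^{2-\delta}\ln m$, then the conclusions of Theorem 5.1 hold for some $j\le k$ and some $T$.*

For fixed $\varepsilon\le 1/4$, this locates the population size at which lasting anonymity becomes possible. Once $\ln N$ is a large multiple of $k^2\ln m$, Algorithm 1 keeps the maxprob cost below $N^{-1/2}$. When $\ln N\le k^{2-\delta}\ln m$, a cost of $\Omega(1/\log m)$ can be unavoidable.

## 6. Click Entropy and Diminishing Returns

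### 6.1 Information Gain

Krause and Horvitz (2010) measure utility by the reduction in click entropy. In this variant, request $t$ specifies the conditional law, given $Y$, of an intent $X_t$ with at most $d$ values. Given $Y$, the intent is independent of all disclosures. A design earns $I(X_t;Z)$, and a policy earns $I(X_t;\Pi_t)$, where $\Pi_t$ is the transcript at the end of round $t$. Regret is defined as before.

Here a deterministic *threshold rule* suffices. In round $t$, as long as the current transcript $\Pi$ and a fresh output $Z$ of some design in $\mathcal D$ satisfy

$$\sum_{s\le t}I(X_s;Z\mid\Pi)>\lambda,$$

apply that design. In effect, the rule maximizes utility minus cost on the accumulated log.

**Theorem 6.1.** *Suppose that $I(Y;Z)\le R$ throughout $\mathcal D$, where $R>0$. Put $W=\lceil2R/\varepsilon\rceil$ and $\lambda=\varepsilon T/(2W)$. The threshold rule has regret at most $\varepsilon$ and applies at most $2W\varepsilon^{-1}\ln d$ designs.*

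Against sets of $k$ binary attributes, the rule reveals $O(\varepsilon^{-2}k^2\log d)$ attributes. This dependence on $k$ is optimal among *reading policies*. In such a policy, the service reads attributes one at a time, guided by the requests so far, its coins, and the values already read.

**Theorem 6.2.** *For every $k\ge8$ there are a population with binary attributes and a random request sequence with $d=2$ such that, for every realization, some $k$ attributes earn $\ln2$ in every round. A reading policy that reads at most $\beta$ attributes has expected average utility at most $8\beta\ln2/(k\lfloor k/8\rfloor)$.*

If arbitrary messages are allowed and there are few intents, a standard chain-rule argument does better.

**Proposition 6.3.** *For information gain, a policy in which the user sends $\lceil\varepsilon^{-1}\ln K\rceil$ simulated intents has regret at most $\varepsilon$ against $\mathcal D_K$. For payoff tables, $B_\varepsilon(K,m)\le\lceil\ln K/(2\varepsilon^2)\rceil\,m\ln2$.*

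The second statement shows that the lower bound in Theorem 2.2 needs some condition on $m$. The upper bound in Theorem 2.2 reduces this linear dependence on $m$ to a logarithmic one, at the cost of one more factor of $\log K$.

### 6.2 Submodular Utility

The hard instances above use attributes that help only in combination. Under diminishing returns, the method of online set cover gives a bound that is linear in $k$.

**Proposition 6.4.** *Suppose that there are $M$ attributes, and that the utility in round $t$ is a nondecreasing submodular function $U_t$ of the revealed set, with values in $[0,1]$. Some policy has regret at most $\varepsilon$ against all sets of $k$ attributes and reveals at most $1+4k\ln(M+1)/\varepsilon$ attributes in expectation.*

The instances of Theorem 5.2 have $M\le km$. Diminishing returns therefore save a factor of nearly $k$ in the dynamic setting, even for a service with unlimited computation.

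## 7. Related Work

### 7.1 Privacy under Repeated Disclosure

Our cost function and the question of dynamic disclosure come from Krause and Horvitz (2010). Carey et al. (2023) measure the re-identification risk of given mechanisms, including mechanisms that are observed repeatedly. Taylor, Vippathalla, and Coon (2026) choose successive releases under limits on individual and cumulative mutual information. We know of no earlier guarantee against the best design in hindsight that is independent of both the horizon and the number of designs, nor of a corresponding lower bound.

Bun, Steinke, and Ullman (2017) show that online queries can be harder than offline queries in differential privacy. Their curator releases aggregate statistics, whereas our service must act on an individual. Causal source coding (Neuhoff & Gilbert, 1982) studies the cost of lacking foresight for a source with a known law.

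### 7.2 Online Learning

Algorithms with few switches (Geulen, Vöcking, & Winkler, 2010; Altschuler & Talwar, 2018) attain regret $\varepsilon$ with $O(\varepsilon^{-1}\log|\mathcal D|)$ redesigns. For sets of $k$ out of $M$ attributes, this reveals $O(\varepsilon^{-1}k^2\log M)$ attributes. Theorem 5.2 shows that this bound, too, is nearly optimal in $k$ and $M$. For cohorts, $\log|\mathcal D|$ is about $N\log K$. At fixed accuracy, Theorem 4.1 replaces this quantity by $\log K\log m$.

Our policy combines several known techniques. The potential argument in Lemma 3.1 is that of private multiplicative weights (Hardt & Rothblum, 2010). Describing an object by a list of corrections appears in Aaronson (2005), and turning such lists into experts appears in Ben-David, Pál, and Shalev-Shwartz (2009). Blocking and entropy regularization are standard. Our addition is the lift, which lets the learner optimize over scripts while disclosing only through admissible designs.

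### 7.3 Codes and Covering

The recovery sets of Reed–Muller codes are classical. To our knowledge, their use to force repeated disclosure is new. Theorem 6.2 uses the coset coding of Ozarow and Wyner (1984). The argument for Proposition 6.3 is familiar from correlation rounding (Raghavendra & Tan, 2012). Proposition 6.4 adapts the method of Alon, Awerbuch, Azar, Buchbinder, and Naor (2009); see also Gupta and Levin (2020). We include these two propositions for comparison.

## 8. Discussion

### 8.1 Scope of the Model

We charge the policy for what it elicits. Information that leaks through the requests themselves, or through observed clicks, is outside the model. The service is assumed to know each payoff table when it arrives, for instance from volunteers' data, and requests do not react to its coins. The constants in Theorem 4.1 are too large for direct deployment.

### 8.2 Remaining Gaps

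We have not determined the dependence on $\varepsilon$, and a factor $k^{\delta}$ separates the two bounds in Theorem 2.2. Between the small-$m$ regime of Proposition 6.3 and the regime of Theorem 5.2, the problem is tied to coding theory. By Theorem 5.1, proving $B_{1/4}(2^k,m)\le k^{1+o(1)}$ for all polynomially bounded $m$ would rule out binary codes with $q=O(1)$, $G=\Omega(j)$ and $j$ polynomial in $L$.

## 9. Conclusions

A service can follow an arbitrarily long, fixed stream of requests and nearly match the best design in hindsight, while increasing identifiability by a bounded factor. In our model, with enough actions and at fixed accuracy, $k$ bits in hindsight become $k^{2-o(1)}\log m$ bits in the worst case. No protocol avoids this loss in general, but diminishing returns make the dependence on $k$ linear.

## Appendix A. Proofs

We use Hoeffding's lemma: if $h$ takes values in an interval of length $\ell$, then $\ln\langle w,e^{h}\rangle\le\langle w,h\rangle+\ell^2/8$. We also use the resulting tail bound $\Pr[\mathrm{Bin}(T,\tfrac12)\ge(\tfrac12+a)T]\le e^{-2a^2T}$.

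*Proof of Lemma 3.1.* Build $\sigma$ from left to right. If the default action $b$ is within $\gamma$ of optimal for $\nu$, set $\sigma_i=\bot$. Otherwise let $\sigma_i$ be optimal for $\nu$, and put $h=v_i(\cdot,\sigma_i)-v_i(\cdot,b)$. Then $h$ takes values in $[-1,1]$, $\langle\nu,h\rangle>\gamma$, and $\langle w,h\rangle\le0$. The updated distribution $w'$ satisfies

$$\mathrm{KL}(\nu\|w')=\mathrm{KL}(\nu\|w)-\gamma\langle\nu,h\rangle+\ln\langle w,e^{\gamma h}\rangle\le\mathrm{KL}(\nu\|w)-\gamma^2/2 .$$

The divergence starts at $\mathrm{KL}(\nu\|P)$ and stays nonnegative, which bounds the number of corrections. ∎

*Proof of Lemma 3.2.* The quantity $\langle x,f_i\rangle$ is the payoff on $v_i$ of the particular rule $z\mapsto a_i(\varphi(z))$. This proves (a).

For (b), let $\varphi(z)$ be the script that Lemma 3.1 gives for the posterior $\nu_z=P(\cdot\mid z)$. Averaging over $z$ gives the payoff bound. It also gives

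$$\mathbb E|\varphi(Z)|\le2\gamma^{-2}\,\mathbb E\,\mathrm{KL}(\nu_Z\|P)\le2\gamma^{-2}R.$$

Since $x^*(\sigma\mid y)\le1$,

$$\mathrm{KL}(x^*\|P\times\pi)\le\mathbb E\ln\frac1{\pi(\varphi(Z))}=n\ln(1+\rho)+\mathbb E|\varphi(Z)|\,\ln(m/\rho).\qquad∎$$

*Proof of Theorem 4.1.* First fix $v_1,\dots,v_n$, and put

$$\Psi_i(x)=\eta\sum_{l\le i}\langle x,f_l\rangle-\mathrm{KL}(x\|P\times\pi).$$

Up to an additive constant, $\Psi_{i-1}(x)$ equals $-\mathrm{KL}(x\|\xi)$ for a distribution $\xi$ of full support. So $x_i$ minimizes $\mathrm{KL}(\cdot\|\xi)$ over the closed convex set $\mathcal K$. The Pythagorean inequality (Csiszár, 1975) states that such a minimizer satisfies $\mathrm{KL}(x\|\xi)\ge\mathrm{KL}(x\|x_i)+\mathrm{KL}(x_i\|\xi)$ for all $x\in\mathcal K$. Hence, for $x\in\mathcal K$,

$$\begin{aligned}\Psi_i(x)&\le\Psi_{i-1}(x_i)+\eta\langle x,f_i\rangle-\mathrm{KL}(x\|x_i)\\&\le\Psi_{i-1}(x_i)+\ln\langle x_i,e^{\eta f_i}\rangle\\&\le\max_{\mathcal K}\Psi_{i-1}+\eta\langle x_i,f_i\rangle+\eta^2/8 .\end{aligned}$$

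The second step is Jensen's inequality, and the third is Hoeffding's lemma. Since $\Psi_0\le0$, induction gives $\Psi_n(x)\le\eta\sum_i\langle x_i,f_i\rangle+n\eta^2/8$.

Fix $D\in\mathcal D$ and take $x=x^*$ from Lemma 3.2(b). Our parameters make $\mathrm{KL}(x^*\|P\times\pi)\le n\varepsilon^2/2$. Therefore

$$\frac1n\sum_i\langle x_i,f_i\rangle\ge\frac1n\sum_iU(v_i,D)-\gamma-\frac{\varepsilon^2}{2\eta}-\frac\eta8=\frac1n\sum_iU(v_i,D)-\varepsilon. \tag{A.1}$$

The expectation of the right side over the sampled times is $\frac1T\sum_tU(u_t,D)-\varepsilon$.

It remains to compare the left side with the policy's payoff. For a design $D'$, let $\bar U_i(D')$ be the average of $U(u_{\lceil\tau\rceil},D')$ over $\tau$ in block $i$. The output of $D_i$ is available in every round that meets block $i$. So, given the service's coins, the policy's expected average payoff is at least $\frac1n\sum_i\bar U_i(D_i)$. Given $\tau_1,\dots,\tau_{i-1}$, the lift drawn in step 2 has mean $x_i$ and is independent of $\tau_i$. Lemma 3.2(a) therefore gives

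$$\mathbb E\,\bar U_i(D_i)=\mathbb E\,U(v_i,D_i)\ge\mathbb E\langle x_i,f_i\rangle .$$

Together with (A.1), this proves the theorem. ∎

*Proof of Corollary 4.2.* Condition on the service's coins, which fixes $D_1,\dots,D_n$. The adversary succeeds with probability at most

$$\sum_{z_1,\dots,z_n}\max_yP'(y)\prod_iD_i(z_i\mid y)\le\max_yP'(y)\prod_i\Lambda(D_i).$$

This gives (a). In (b) there are at most $K^n$ transcripts, and those shared by fewer than $\kappa$ users cover at most $\kappa K^n$ users. In (c) at most $kn$ attributes are revealed. ∎

*Proof of Proposition 4.3.* Merging signals does not increase leakage, so (4.1) describes exactly the lifts of $\mathcal D_K$.

For $D\in\mathcal D_K$, let $r(z)=\max_yD(z\mid y)/\Pr[Z=z]$. Then $\mathrm{KL}(\nu_z\|P)\le\ln r(z)$ and $\mathbb E\,r(Z)\le K$. By Markov's inequality, $\mathrm{KL}(\nu_Z\|P)>\ln(K/\varepsilon)$ with probability at most $\varepsilon$. In Lemma 3.2(b), map these signals to the script with no corrections. The resulting lift uses only permitted scripts, satisfies the same divergence bound, and loses at most $\varepsilon$ more on each request. The proof of Theorem 4.1 now applies to the restricted polytope.

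Finally, since $\pi$ sums to one, the number of scripts with at most $J$ corrections is at most $e^{n\rho}(m/\rho)^J$. This gives the stated size. ∎

*Proof of Theorem 5.1.* Running several copies of the code in parallel gives a $(j,L,q,G)$-code over an alphabet $\Sigma$ of size $Q$.

**The requests.** A *label* consists of $b$ key digits and $b$ code digits, all in $\Sigma$. There is a binary attribute $V_{i,\ell}$ for each position $i\in[j]$ and each label $\ell$. Draw keys $\theta_1,\dots,\theta_b\in\Sigma$ and messages $\alpha^1,\dots,\alpha^b\in\Sigma^L$ uniformly and independently.

The rounds are the triples $(r,s,S)$ in lexicographic order, where $r\in[b]$, $s\in[L]$, and $S$ is one of the $G$ recovery sets for $s$. We call $r$ the *epoch* and $(r,s)$ the *phase*. An action in round $(r,s,S)$ names, for each $i\in S$, a label $\ell_i$ and a guess for $V_{i,\ell_i}$. It is *valid* if both of the following hold:

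- the first $r$ key digits of every $\ell_i$ are $\theta_1,\dots,\theta_r$;
- the $r$-th code digits of the labels decode to $\alpha^r_s$ under a fixed decoding function for $(s,S)$.

The payoff is $1$ if the action is valid and all its guesses are right, and $0$ otherwise.

There are $(2Q^{2b})^q\le Q^{3bq}\le m$ actions, which we pad to $m$ with duplicates. There are $jQ^{2b}\le jm$ attributes. Once the population is fixed, the table for round $(r,s,S)$ depends only on $\theta_1,\dots,\theta_r$ and $\alpha^r_s$.

For (a), let $\ell_i^*$ have key digits $\theta_1,\dots,\theta_b$, and let its $r$-th code digit be the $i$-th symbol of the codeword of $\alpha^r$. These labels are valid in every round. So the $j$ attributes $V_{i,\ell_i^*}$ always earn payoff $1$.

**The population.** Given a sequence of $T$ actions, call a round *fresh* if its action names an attribute that no earlier action named. The first such attribute is the round's *witness*. Other rounds are *stale*. The sequence is *lucky* for a user if the guess for the witness is right in at least $5T/8$ rounds. These notions do not involve the keys or the messages.

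Give each of the $N$ users independent uniform attribute values. Witnesses are distinct attributes, so a fixed sequence is lucky for each user independently with probability at most $e^{-T/32}$. Let $h=\lfloor64\ln m\rfloor+1$. The probability that some sequence is lucky for $h$ users is at most

$$m^TN^he^{-hT/32}\le\exp(T\ln m-hT/64)<1 .$$

Fix a population in which every sequence is lucky for at most $64\ln m$ users. The transcript determines the actions, so every policy satisfies

$$\Pr[\text{the actions are lucky for }Y]\le64\ln m\cdot\mathbb E\,C(\Pi). \tag{A.2}$$

**Stale rounds are rarely valid.** Fix a policy and a round $(r,s,S)$. The recovery sets of a phase are disjoint, so each phase names at most one label per position. If the round is stale, all of its attributes were named before its phase began. There are two cases.

Suppose first that one of them was named in an earlier epoch. Each epoch $r'<r$ names at most $qL$ attributes at positions in $S$. These choices are independent of $\theta_{r'+1},\dots,\theta_r$. So the probability that any attribute named at these positions in an earlier epoch has the required key digits is at most

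$$qL\sum_{r'<r}Q^{-(r-r')}\le2qL/Q\le2L^q/Q .$$

Otherwise, all of them were named in earlier phases of epoch $r$. The labels named in those phases form at most $L^q$ tuples on $S$. These tuples are independent of $\alpha^r_s$, so the probability that one of them decodes to $\alpha^r_s$ is at most $L^q/Q$.

Hence the round is both stale and valid with probability at most $3L^q/Q\le1/16$.

**Conclusion.** A round with payoff $1$ is either stale and valid, or fresh with a correctly guessed witness. Let $p$ be the probability in (A.2). The expected average payoff is then at most $\frac1{16}+\frac58+\frac38p$. A payoff of $3/4$ forces $p\ge1/6$, and (A.2) gives (b). ∎

*Proof of Theorem 5.2.* Let $p$ be the least power of two that is at least $(\ln k)^{2/\delta}$. Put $\mu=\lfloor\log_pk\rfloor$ and $j=p^\mu$, so that $k/p<j\le k$. For large $k$ we have $p\ge4$ and $\mu\ge2$.

Consider the evaluations on $\mathbb F_p^\mu$ of the polynomials of total degree at most $p-2$. They form a linear space of dimension

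$$L=\binom{p-2+\mu}{\mu}\ge(p/\mu)^\mu .$$

Choose $L$ points at which the values can be prescribed freely, and take these values as the message. We have $\sum_{a\in\mathbb F_p}a^i=0$ for $0\le i\le p-2$, so each such polynomial sums to zero along every line. The lines through a message point, with that point removed, are therefore disjoint recovery sets. This gives a code with $q=p-1$ and $G\ge p^{\mu-1}\ge k/p^2$.

Since $\mu^\mu\le(\ln k)^{\ln k/\ln p}\le k^{\delta/2}$, we get $L\ge k^{1-\delta/2}/p$. Also $Q<48L^qp\le48k^p$, so $\ln Q\le2p\ln k$ for large $k$. For large $c$ we have $\ln m\ge6p^2\ln k$, and then $b\ge\max\{1,\ln m/(12p^2\ln k)\}$. Hence

$$T=bLG\ge\frac{k^{2-\delta/2}\ln m}{12\,p^5\ln k}\ge64\,k^{2-\delta}\ln m$$

for large $k$, because $p$ is polylogarithmic in $k$. Now apply Theorem 5.1. ∎

*Proof of Theorem 2.2.* The upper bound is Corollary 4.2(a).

For the lower bound, apply Theorem 5.2 with $\delta/2$ in place of $\delta$ and with $N=\lfloor\exp(k^{2-\delta/2}\ln m)\rfloor$. By conclusion (a), a policy with regret at most $1/4$ against $\mathcal D_{2^k}$ has expected average payoff at least $3/4$. By conclusion (b), its cost on some request sequence is at least $1/(384\ln m)$. Therefore

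$$B_\varepsilon(2^k,m)\ge\ln N-\ln(384\ln m),$$

which is at least $k^{2-\delta}\ln m$ for large $k$. ∎

*Proof of Theorem 6.1.* Each application increases $\sum_{s\le T}I(X_s;\Pi)$ by more than $\lambda$. This sum never exceeds $T\ln d$, which bounds the number of applications.

Let $Z$ be a fresh output of any design in $\mathcal D$. For $s\le t$, the chain rule gives

$$I(X_s;Z)-I(X_s;\Pi_s)\le I(X_s;Z\mid\Pi_s)\le I(X_s;Z\mid\Pi_t)+I(Z;\Pi_t)-I(Z;\Pi_s).$$

Split the rounds into at most $W$ intervals, each with at most $\lceil T/W\rceil$ rounds. Sum the inequality over an interval $[t',t]$. The first terms add up to at most $\lambda$, because the rule stopped in round $t$. The remaining terms add up to at most $(t-t')\,[I(Z;\Pi_t)-I(Z;\Pi_{t'})]$, and $t-t'\le T/W$.

The function $t\mapsto I(Z;\Pi_t)$ is nondecreasing and at most $I(Z;Y)\le R$. The total shortfall is therefore at most $W\lambda+TR/W\le\varepsilon T$. ∎

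*Proof of Theorem 6.2.* Let $r=\lfloor k/8\rfloor$. Choose $H\in\mathbb F_2^{r\times k}$ such that every nontrivial combination of its rows has weight greater than $k/4$. Such a matrix exists, since a random one fails with probability at most $2^re^{-k/8}<1$.

A user has independent uniform bits $S_{t,v}$ for $t,v\in[r]$. For each $\omega\in[r]^r$ the user also has a *group* $V^\omega$ of $k$ attributes. Given $S$, the groups are independent, and $V^\omega$ is uniform among the solutions of $HV^\omega=(S_{t,\omega_t})_{t\in[r]}$. Any $k/4$ or fewer unit vectors, together with the rows of $H$, are linearly independent. So any $k/4$ or fewer attributes of a group are uniform given $S$.

Draw $\omega^*$ uniformly from $[r]^r$, and set $T=r$ and $X_t=S_{t,\omega^*_t}$. The group $V^{\omega^*}$ determines every $X_t$.

Call a group *open* once more than $k/4$ of its attributes have been read. At most $g=4\beta/k$ groups are ever opened. Add the full contents of the open groups to $\Pi_t$, which can only increase the utility. For fixed requests and coins, a value of this enlarged transcript prescribes the open groups and at most $k/4$ attributes of each other group. Its likelihood given $S$ therefore involves only the bits encoded by open groups. So $X_t$ remains uniform unless some open group $\omega$ has $\omega_t=\omega^*_t$.

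The groups opened before round $t$ are independent of $\omega^*_t$, so one of them matches with probability at most $g/r$. New groups are opened in at most $g$ rounds. The expected total utility is thus at most $2g\ln2$, and dividing by $r$ gives the claim. ∎

*Proof of Proposition 6.3.* Use $n$ blocks and sampled times as in Section 4. In round $\lceil\tau_i\rceil$, the user sends an independent sample $X_i'$ of that round's intent. Let $H_i=(\tau_l,X'_l)_{l\le i}$, and let $Z$ be a fresh output of a design in $\mathcal D_K$.

The average of $I(X_t;Z\mid H_{i-1})$ over block $i$ equals $I(Z;H_i\mid H_{i-1})$. These averages sum to $I(Z;H_n)\le\ln K$. The service knows $H_{i-1}$ in every round that meets block $i$, and

$$I(X_t;Z)-I(X_t;H_{i-1})\le I(X_t;Z\mid H_{i-1}).$$

So the regret is at most $(\ln K)/n$.

For payoff tables, let $X_t\in\{0,1\}^m$ have conditional mean $u_t(Y,\cdot)$. The service can draw $Z'$ from the law of $Z$ given $H_{i-1}$, and act as if $Z'$ were $Z$. By Pinsker's inequality, this loses at most $\sqrt{I(X_t;Z\mid H_{i-1})/2}$ in round $t$, and acting optimally loses no more. By concavity, the regret is at most $\sqrt{\ln K/(2n)}$. The user sends $nm$ bits, so $C(\Pi)\le2^{nm}/N$. ∎

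*Proof of Proposition 6.4.* Let $\beta=4k\ln(M+1)/\varepsilon$. If $\beta\ge M$, reveal everything. Otherwise we may assume $T\ge\beta$, by feeding each request to the rule below $\lceil\beta\rceil$ times if necessary. Put $\eta=\beta/T\le1$.

Draw independent unit exponential variables $\xi_i$. For a weight vector $w$, let $A(w)=\{i:\xi_i\le w_i\}$, and define

$$g_{t,i}(w)=\mathbb E\big[U_t(A(w)\cup\{i\})-U_t(A(w))\big].$$

Start from $w_i=1/M$. In round $t$, reveal $A(w)$ and then multiply each $w_i$ by $1+\eta g_{t,i}(w)$. The weights are deterministic and nondecreasing.

The function $g_{t,i}$ is the partial derivative of $\mathbb E\,U_t(A(w))$ in $w_i$. It is nonincreasing in $w$, by submodularity and monotonicity. Hence

$$\sum_iw_ig_{t,i}(w)\le\int_0^1\sum_iw_ig_{t,i}(sw)\,ds\le1 .$$

The final weights therefore sum to at most $1+\beta$, which bounds the expected number of revealed attributes.

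Since $\ln(1+a)\ge a/2$ on $[0,1]$, every attribute satisfies $\frac\eta2\sum_tg_{t,i}\le\ln(M(1+\beta))\le2\ln(M+1)$. By submodularity, the total shortfall against a set $A^*$ of $k$ attributes is at most $\sum_{i\in A^*}\sum_tg_{t,i}\le\varepsilon T$. ∎
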